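# The Computational Price of Unlearning in Large Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of linearly separable data when past examples may be deleted and must then be forgotten. Let $\kappa$ be Novikoff's mistake bound and $k$ the number of deletions. With unlimited computation the optimal number of mistakes is $\Theta(\kappa+k)$. The Margin Perceptron with Unlearning makes $O(\kappa+k\sqrt\kappa)$ mistakes, and no convex margin loss has a lower cost per deletion. Our main result is that no polynomial-time learner approaches the optimum, assuming the subexponential hardness of learning parity with noise. There are separable streams of any polynomial length, with a vanishing fraction of deletions, on which every such learner either predicts no better than a coin or holds $\Omega(\kappa/\ln^2\kappa)$ bits of information about the deleted examples. Up to logarithmic factors this is the size of an entire Perceptron which ignores the requests.

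## 1. Introduction

On patterns of length at most $R$ which are separable with margin $\gamma$, the Perceptron makes at most $\kappa=R^2/\gamma^2$ mistakes, however long the stream (Novikoff, 1962). Panagiotakopoulos & Tsampouka (2010) gave it a second kind of update, which takes back the contribution of a pattern. Their Margin Perceptron with Unlearning (MPU) approaches the Support Vector Machine (SVM) solution, so that its outcome is essentially determined by the data and not by the course of training. They also showed that a mistake bound survives in online variants which discard stored examples, in the manner of the Budget Perceptron (Crammer et al., 2003). In these algorithms the learner decides what to remove, and it removes only patterns which are very well classified.

In machine unlearning the removals are imposed from outside, and the learner must end up as if it had never seen the deleted examples (Cauwenberghs & Poggio, 2000; Cao & Yang, 2015; Ginart et al., 2019). The theory has concentrated on doing this faster than by retraining (Ullah et al., 2021) or without storing all the data (Ghazi et al., 2023; Cherapanamjeri et al., 2025; Radić et al., 2026). Retraining itself usually serves as the ideal. For online learning with convex losses, Hu et al. (2025) note that retraining preserves the usual regret. They conclude that a lower bound would have to restrict computation, and leave it open.

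We ask what remains of Novikoff's theorem under imposed removals. The learner may store all the data which have not been deleted and may retrain in every round. One hyperplane classifies every example correctly, including those which are later deleted, so there is neither noise nor drift.

With unlimited computation a deletion costs a constant number of mistakes. The MPU pays $O(\sqrt\kappa)$, which is optimal among regularised convex margin losses. Our main theorem concerns arbitrary polynomial-time learners, with arbitrary hypotheses. If learning parity with noise needs time $2^{n^\beta}$ for every $\beta<1$, then none of them can unlearn exactly and guarantee

$$\mathrm{poly}(\kappa)+k\exp(\ln^{\nu}\kappa)$$

mistakes, for any $\nu<1$. Forgetting only in part does not help. On our hard streams an efficient learner beats random guessing only if it keeps almost as much information about the deleted examples as a whole weight vector can hold. To our knowledge this is the first computational lower bound for online unlearning.

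The proof builds on several earlier ideas. Learning halfspaces from *noisy* labels is known to be hard (Kalai et al., 2008; Daniely, 2016). From the latter work we take the interpolation of parity on its typical inputs, also used by Alman & Williams (2017). The dyadic schedule goes back to Bentley & Saxe (1980). Information inequalities have been used to show that accurate learning can require memorisation (Brown et al., 2021; Feldman et al., 2025). There the necessity is statistical, whereas here it disappears with unlimited time. Bun et al. (2024) separate private from online learning computationally, for a class built for that purpose. What is new here is a reduction from a noisy problem to a stream with no noise at all, whose separating direction cannot be recovered from the data present at any one time.

Section 2 sets out the model. Section 3 analyses unlimited learners, the MPU and convex losses. The main theorem is proved in Section 4, and Section 5 concludes.

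## 2. The Online Protocol with Deletions

A *history* consists of rounds $t=0,\dots,T-1$. In round $t$ the learner receives a pattern $\boldsymbol x_t$, predicts its label, and is told the true label $l_t=\pm1$. After each round it may receive deletion requests, each naming an example seen so far. The history is fixed in advance, independently of the learner's random choices. We write $k$ for the number of deletions, $\boldsymbol y_t=l_t\boldsymbol x_t$, and $S_t$ for the multiset of those $\boldsymbol y_\tau$, $\tau<t$, which have not been deleted before round $t$.

The history is *$\kappa$-separable* if for some unit vector $\boldsymbol u$

$$\|\boldsymbol y_t\|\le R,\qquad \boldsymbol u\cdot\boldsymbol y_t\ge\gamma\quad\forall t,\qquad R^2/\gamma^2=\kappa. \tag{1}$$

The learner knows $R$ and $\gamma$. Condition (1) includes the deleted examples, so a Perceptron which ignores the requests makes at most $\kappa$ mistakes.

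Let $H_t$ be everything presented before round $t$. Let $V_t$ be the part which may be kept, namely the retained examples with their round numbers and the times of the requests. Let $\Theta_t$ be the learner's entire memory at the start of round $t$. The learner *unlearns exactly* if the law of $\Theta_t$ depends on $H_t$ only through $V_t$. More generally, for a random history we define its *leakage* as the average conditional mutual information, in nats,

$$\lambda=\frac1T\sum_t\lambda_t,\qquad \lambda_t=\mathcal I(\Theta_t;H_t\mid V_t). \tag{2}$$

Exact unlearning gives $\lambda=0$. A learner which stores $V_t$ and $s$ further bits has $\lambda\le s\ln2$. A learner is *efficient* if its total running time is polynomial in $\kappa$ and in the length of its input.

We shall use the MPU with $R=1$. Given $N$ patterns, it maintains counters $I_j\in\{0,\dots,I\}$, initially zero, and the vector $\boldsymbol a=\sum_jI_j\boldsymbol y_j$. It increments $I_j<I$ if $\boldsymbol a\cdot\boldsymbol y_j\le b$ and decrements $I_j>0$ if $\boldsymbol a\cdot\boldsymbol y_j\ge b+\delta b$. Define

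$$\mathcal J_S(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2+\sum_{\boldsymbol y\in S}\max\{1-\boldsymbol w\cdot\boldsymbol y,0\},\qquad \mathcal J(S)=\min_{\boldsymbol w}\mathcal J_S(\boldsymbol w).$$

For $\delta b=2$ and $I=b>2$, Theorem 2 of Panagiotakopoulos & Tsampouka (2010) states that the MPU stops within $Nb(2b+2)$ updates, with

$$\mathcal J_S(\boldsymbol a/b)\le\Big(1+\frac4{b-2}\Big)\mathcal J(S). \tag{3}$$

## 3. Theoretical Analysis

We begin with the cost of a deletion when computation is free. The potential below adapts the mistake trees of Filmus et al. (2023) and the counting of Ben-David et al. (2009).

**Theorem 1** *There is a deterministic learner which unlearns exactly and makes at most $5(\kappa+k)$ mistakes on every $\kappa$-separable history. Every learner which unlearns exactly makes at least $\frac12\max\{\lfloor\kappa\rfloor,k\}$ expected mistakes on some such history with at most $k$ deletions.*

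**Proof** Let $e(S)$ be the minimum, over $\|\boldsymbol w\|\le1/\gamma$, of the number of $\boldsymbol y\in S$ with $\boldsymbol w\cdot\boldsymbol y<1$. Consider finite binary trees in which the two edges leaving each internal node carry $\boldsymbol x$ and $-\boldsymbol x$, for some $\|\boldsymbol x\|\le R$. Identify a root-to-leaf path $\pi$ with the vectors on it, and put

$$\Psi(S)=\sup_{\text{trees}}\ \min_\pi\ \big(|\pi|-5e(S+\pi)\big).$$

We first show that $\Psi(\emptyset)\le5\kappa$. Fix a tree. For each $\pi$ choose a $\boldsymbol w$ attaining $e(\pi)$, and run the Perceptron along $\pi$, skipping updates on patterns with $\boldsymbol w\cdot\boldsymbol y<1$. At each edge record "right", "wrong and updated" or "wrong and skipped". By Novikoff's bound at most $\kappa+e(\pi)$ letters differ from "right". The word determines $\pi$ edge by edge, so the words are prefix-free. Giving the three letters probabilities $5/7$, $1/7$, $1/7$ we obtain

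$$\sum_\pi(5/7)^{|\pi|}\,5^{-\kappa-e(\pi)}\le1=\sum_\pi2^{-|\pi|}.$$

Hence some path has $(10/7)^{|\pi|}\le5^{\kappa+e(\pi)}$. Since $(10/7)^5>5$, it satisfies $|\pi|-5e(\pi)\le5\kappa$.

An insertion cannot raise $\Psi$, and a deletion raises it by at most 5. The trivial tree gives $\Psi(S_t)\ge0$. Joining two optimal trees under a new root gives

$$\Psi(S)\ge1+\min_{l=\pm1}\Psi(S+\{l\boldsymbol x\}).$$

The learner stores only $S_t$ and predicts a label $l$ maximising $\Psi(S_t+\{l\boldsymbol x_t\})$. Each mistake then lowers $\Psi$ by at least 1, which proves the upper bound.

For the lower bound, present $\lfloor\kappa\rfloor$ orthogonal patterns of length $R$ with random labels. Alternatively, give one pattern a random label and insert and delete it $k$ times. In both cases every prediction is wrong with probability $1/2$. □

The learner of Theorem 1 is not efficient. An efficient one comes from the soft margin MPU, although the data are separable. Its analysis uses the optimal objective as a potential, as in Shalev-Shwartz & Singer (2007).

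**Theorem 2** *Scale the patterns so that $R=1$. Let the learner store $S_t$, run the MPU on it with $\delta b=2$ and $I=b=\lceil16\kappa\rceil+2$, and predict the sign of $\boldsymbol a\cdot\boldsymbol x_t$. This learner is efficient and unlearns exactly. On every $\kappa$-separable history it makes at most*

$$4\kappa+8(1+\sqrt\kappa)\,k \tag{4}$$

*mistakes.*

**Proof** Only the bound needs proof. Let $\boldsymbol w_S$ minimise $\mathcal J_S$. By (1), $\mathcal J(S)\le\kappa/2$, and so $\|\boldsymbol w_S\|\le\sqrt\kappa$. Strong convexity and (3) give

$$\|\boldsymbol a/b-\boldsymbol w_S\|^2\le4\kappa/(b-2)\le1/4.$$

A mistake on $\boldsymbol y$ therefore implies $\boldsymbol w_S\cdot\boldsymbol y\le1/2$. Using strong convexity again,

$$\mathcal J(S+\{\boldsymbol y\})-\mathcal J(S)\ge\min_{\rho\ge0}\Big(\tfrac12\rho^2+\max\{\tfrac12-\rho,0\}\Big)=\tfrac18 .$$

For any $\boldsymbol y$ this difference is non-negative, and evaluating at $\boldsymbol w_S$ shows that it is at most $1+\sqrt\kappa$. A deletion thus lowers $\mathcal J$ by at most $1+\sqrt\kappa$. Since $\mathcal J$ starts at 0 and never exceeds $\kappa/2$, (4) follows. □

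The factor $\sqrt\kappa$ cannot be removed by changing the loss. The next theorem covers the hard margin SVM, the 1-norm and 2-norm soft margin SVMs, and logistic regression, with any penalty parameter. Ben-David et al. (2012) prove an analogous statement for label noise.

**Theorem 3** *Let $\kappa\ge2048$, and let $L:\mathbb R\to[0,\infty]$ be proper, closed, convex and non-increasing. Consider the learner which predicts with the minimiser $\boldsymbol w$ of*

$$\tfrac12\|\boldsymbol w\|^2+\sum_{\boldsymbol y\in S_t}L(\boldsymbol w\cdot\boldsymbol y),$$

*a zero score counting as a mistake. For arbitrarily large $k$ it makes at least $k\sqrt\kappa/2200$ mistakes on some $\kappa$-separable history with at most $k$ deletions.*

**Proof** Every $\boldsymbol y$ will be a *base vector* $\boldsymbol p$ plus a fresh unit coordinate vector. A new pattern then has score $\boldsymbol w\cdot\boldsymbol p$. Minimising over the fresh coordinates replaces $L$ by its Moreau envelope $\tilde L(\mu)=\min_\omega(\omega^2/2+L(\mu+\omega))$. The function $F=-\tilde L'$ is non-negative, non-increasing and 1-Lipschitz, and in the remaining coordinates

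$$\boldsymbol w=\sum F(\boldsymbol w\cdot\boldsymbol p)\,\boldsymbol p, \tag{5}$$

the sum running over the retained patterns. Put $F_0=F(0)$. If $F_0=0$, then $\boldsymbol w=\boldsymbol 0$ and every round is a mistake. Assume therefore that $F_0>0$.

Let $\theta=\sqrt{8/\kappa}\le1/16$, and fix coordinate vectors $\boldsymbol e,\boldsymbol e'$. The first pattern has base $\boldsymbol e$. The history then proceeds in phases. Each phase has a fresh coordinate vector $\boldsymbol v$ and uses the bases

$$\boldsymbol p_1=\boldsymbol v+\boldsymbol e'-\boldsymbol e/2,\qquad \boldsymbol p_2=\theta(\boldsymbol e-16\boldsymbol v).$$

Condition (1) holds with $R=2$, $\gamma=\theta/\sqrt2$ and $\boldsymbol u=(\boldsymbol e+\boldsymbol e')/\sqrt2$.

Let $W_0$ be the value of $\boldsymbol w\cdot\boldsymbol e$ at the start of a phase. The phase presents $N_1=\lceil W_0/F_0\rceil$ patterns with base $\boldsymbol p_1$, then $N_2=\lceil W_0/(256\theta F_0)\rceil$ with base $\boldsymbol p_2$, and then deletes the first group. By (5), $W_0\ge F(W_0)\ge F_0-W_0$. Hence $N_1\le3W_0/F_0$ and $N_2\ge N_1/(768\theta)\ge N_1\sqrt\kappa/2200$. It remains to show that the whole second group is misclassified.

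Suppose that $\boldsymbol w\cdot\boldsymbol p_2>0$ when $N<N_2$ of its members are present. Put

$$W=\boldsymbol w\cdot\boldsymbol e,\qquad f=N_1F(\boldsymbol w\cdot\boldsymbol p_1),\qquad g=\theta NF(\boldsymbol w\cdot\boldsymbol p_2)\le W_0/256 .$$

By (5), $\boldsymbol w\cdot\boldsymbol e'=f$ and $\boldsymbol w\cdot\boldsymbol v=f-16g$. The objective of the earlier patterns, minimised over all coordinates except $W$, is 1-strongly convex with its minimum at $W_0$. By optimality of $\boldsymbol w$ its slope at $W$ is $g-f/2$. Therefore

$$W_0-f/2\le W\le W_0+g .$$

The supposition means $\boldsymbol w\cdot\boldsymbol v<W/16$. This gives $f<(W+W_0)/16<W_0/7$, and so $W>13W_0/14$. Consequently

$$\boldsymbol w\cdot\boldsymbol p_1<W/16+W_0/7-W/2<0 .$$

But then $f\ge N_1F_0\ge W_0$, a contradiction. □

## 4. The Lower Bound for Efficient Learners

Theorem 3 leaves room for a cleverer polynomial-time algorithm. We now show that none attains the bound of Theorem 1.

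For $s\subseteq\{1,\dots,n\}$ and $a\in\{\pm1\}^n$ write $\chi_s(a)=\prod_{i\in s}a_i$. A *noisy parity sample* for $s$ is a pair $(a,\varepsilon\chi_s(a))$, where $a$ is uniform and $\varepsilon$ is an independent sign equal to $-1$ with probability $\vartheta$.

**Assumption LPN$_\beta$** *For some constant $\vartheta\in(0,1/2)$, every randomised algorithm running in time $2^{n^\beta}$ has advantage $o(1)$ in distinguishing a source of noisy parity samples for a uniform secret $s$ from a source of uniform pairs.*

This is the usual subexponential form of the assumption of Blum et al. (1993). The best known algorithm takes time $2^{O(n/\ln n)}$ (Blum et al., 2003), so the assumption is plausible for every $\beta<1$. We need it for just one $\beta>1/2$.

We first turn noisy parity into a linear problem with very few exceptions. Let $\sqrt{2n}\le q\le n$ be an integer, and let $m$ be the largest odd integer not exceeding $q^2/(2n)$. A *token* is a list $\xi=(a^j,c_j)_{j\le m}$ with $a^j\in\{\pm1\}^n$ and $c_j=\pm1$. A token *for the secret $s$ and the label $l$* is obtained by drawing $m$ independent noisy parity samples for $s$ and multiplying each second entry by $l$.

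**Lemma 1** *Let $A=2^m(4en/q)^{3q}$. There is a map $\phi$ from tokens to unit vectors, computable in time $\mathrm{poly}(A)$, with the following property. For every $s$ there is a vector $\boldsymbol v_s$, also computable in time $\mathrm{poly}(A)$, such that $\|\boldsymbol v_s\|^2\le A$ and a token $\xi$ for $s$ and $l$ satisfies*

$$\Pr[\boldsymbol v_s\cdot\phi(\xi)\ne l]\le\eta\equiv e^{-2m(1/2-\vartheta)^2}+2(2/e)^m . \tag{6}$$

**Proof** Let $h(a)=\sum_{i\in s}(1-a_i)/2$, so that $\chi_s(a)=(-1)^{h(a)}$. Let $h_0=\lceil(|s|-q)/2\rceil$ and

$$p(a)=(-1)^{h_0}\sum_{j=0}^q(-2)^j\binom{h(a)-h_0}{j}.$$

This polynomial has degree at most $q$. By the binomial theorem it equals $\chi_s(a)$ whenever $0\le h(a)-h_0\le q$, and hence whenever $|h(a)-|s|/2|\le q/2$. For uniform $a$, Hoeffding's inequality bounds the probability of the opposite event by $2e^{-q^2/(2n)}\le2e^{-m}$.

Always $|h(a)-h_0|\le n$, so

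$$|p(a)|\le2^q\sum_{j\le q}\binom{2n}{j}\le(4en/q)^q .$$

Writing $p=\sum_{|U|\le q}\hat p(U)\chi_U$, Parseval's identity gives $\sum_U\hat p(U)^2\le(4en/q)^{2q}$.

For non-empty $P\subseteq\{1,\dots,m\}$ let $a^P$ be the coordinatewise product of the $a^j$, $j\in P$, and let $c_P=\prod_{j\in P}c_j$. The majority of $m$ signs is an odd function, so it has an expansion $\sum_{P\ne\emptyset}\mu_P\chi_P$ with $\sum_P\mu_P^2=1$. Index coordinates by the $D\le2^m(en/q)^q$ pairs $(P,U)$, and put

$$\phi(\xi)_{P,U}=D^{-1/2}c_P\,\chi_U(a^P),\qquad (\boldsymbol v_s)_{P,U}=D^{1/2}\mu_P\,\hat p(U).$$

Then $\|\phi(\xi)\|=1$, $\|\boldsymbol v_s\|^2\le A$ and $\boldsymbol v_s\cdot\phi(\xi)=\sum_P\mu_Pc_P\,p(a^P)$.

Every $a^P$ is uniform. Except with probability $2^m\cdot2e^{-m}$ we therefore have $p(a^P)=\prod_{j\in P}\chi_s(a^j)$ for all $P$. In that case $\boldsymbol v_s\cdot\phi(\xi)$ is the majority of the signs $c_j\chi_s(a^j)=l\varepsilon_j$. By Hoeffding's inequality this equals $l$ except with probability $e^{-2m(1/2-\vartheta)^2}$. □

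We also need the entropy contraction of the Ornstein–Uhlenbeck semigroup (Gross, 1975; Bakry et al., 2014, Chapter 5). Let $\mathcal N$ be the standard Gaussian law in any dimension, let $\boldsymbol g\sim\mathcal N$ be independent of $X$, and let $0\le\rho\le1$. Then

$$\mathrm{KL}\big(\rho X+\sqrt{1-\rho^2}\,\boldsymbol g\ \big\|\ \mathcal N\big)\le\rho^2\,\mathrm{KL}(X\,\|\,\mathcal N). \tag{7}$$

**Theorem 4** *Assume LPN$_\beta$ with $1/2<\beta<1$. Fix $0<\nu<2-1/\beta$ and an integer $c\ge1$. For infinitely many $\kappa$ there is a distribution on histories of $T=\kappa^c$ rounds in dimension $\kappa$ with the following properties as $\kappa\to\infty$.*

*With probability $1-o(1)$ the history is $\kappa$-separable and*

$$k\le T\exp(-\ln^\nu\kappa). \tag{8}$$

*Moreover, every efficient learner, with leakage $\lambda$ under this distribution, satisfies*

$$\frac{\mathbb E[\text{mistakes}]}{T}\ \ge\ \frac12-o(1)-O\Big(\sqrt{\lambda\ln^2\kappa/\kappa}\Big), \tag{9}$$

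*where the constant in the last term depends only on $c$.*

*Finally, no efficient learner which unlearns exactly has expected number of mistakes at most $\mathrm{poly}(\kappa)+k\exp(\ln^\nu\kappa)$ on all $\kappa$-separable histories.*

**Proof** Choose $\alpha\in(1/2,\beta)$ with $2-1/\alpha>\nu$, and set

$$q=\lfloor n^\alpha\rfloor,\qquad \kappa=2^{\lceil n^\alpha\ln^2n\rceil},\qquad T=\kappa^c=2^r,\qquad \sigma=8(r+2).$$

Then $r$ and $\sigma$ are $O(\ln\kappa)$, $A=\kappa^{o(1)}$ and $\eta=\exp(-\Omega(n^{2\alpha-1}))$. Every polynomial in $\kappa$ is $2^{o(n^\beta)}$.

*The history.* Call the dyadic subintervals of $\{0,\dots,T-1\}$, of lengths $1,2,\dots,2^r$, *blocks*. Each round lies in $r+1$ blocks. Draw independently:

- a vector $\boldsymbol z\in\mathbb R^\kappa$ with independent $N(0,\sigma^2/\kappa)$ entries;
- for each block $B$, a uniform secret $s_B$ and a $\kappa\times D$ matrix $G_B$ with standard Gaussian entries;
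- for each round $t$, a uniform label $l_t$ and a standard Gaussian vector $\boldsymbol g_t\in\mathbb R^\kappa$.

Given these, draw for each $B$ and $t\in B$ an independent token $\xi_{t,B}$ for $s_B$ and $l_t$. The pattern of round $t$ is

$$\boldsymbol x_t=l_t\boldsymbol z+\boldsymbol g_t+\sum_{B\ni t}G_B\,\phi(\xi_{t,B}), \tag{10}$$

with each coordinate rounded to a multiple of $1/\kappa$. Write $\boldsymbol v_B=\boldsymbol v_{s_B}$. After the last round of a block $B$, every $t\in B$ with

$$\boldsymbol v_B\cdot\phi(\xi_{t,B})\ne l_t \tag{11}$$

is deleted, unless it has been deleted already.

*Deletions and separability.* By (6), $\mathbb Ek\le(r+1)\eta T$. Since $\ln^\nu\kappa=o(n^{2\alpha-1})$, Markov's inequality gives (8) with probability $1-o(1)$.

Condition on $\boldsymbol z$, the labels and the tokens. Before rounding, $\boldsymbol x_t-l_t\boldsymbol z$ has independent $N(0,r+2)$ entries. Its length exceeds $2\sqrt{(r+2)\kappa}$ with probability at most $e^{-\kappa/2}$. Its component along $\boldsymbol u=\boldsymbol z/\|\boldsymbol z\|$ exceeds $2(r+2)$ in absolute value with probability at most $2e^{-2(r+2)}$. Both probabilities are $o(1/T)$. Also $\sigma/2\le\|\boldsymbol z\|\le2\sigma$ with probability $1-o(1)$, and rounding moves a pattern by less than 1. So with probability $1-o(1)$, for all $t$,

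$$\|\boldsymbol y_t\|\le3\sqrt{(r+2)\kappa}\equiv R,\qquad \boldsymbol u\cdot\boldsymbol y_t\ge2(r+2)-1\ge3\sqrt{r+2}\equiv\gamma .$$

This is (1).

*The retained data say little about $\boldsymbol z$.* Fix a round $t$. The maximal blocks contained in $\{0,\dots,t-1\}$ form a partition $\mathcal B_t$ of that set, with at most $r$ members. Define

$$G'_B=\begin{cases}G_B+\boldsymbol z\boldsymbol v_B^{\top},&B\in\mathcal B_t,\\ G_B,&\text{otherwise.}\end{cases}$$

A retained round $\tau<t$ lies in exactly one $B\in\mathcal B_t$. That block has ended, so (11) shows that $\boldsymbol v_B\cdot\phi(\xi_{\tau,B})=l_\tau$. Hence, before rounding,

$$\boldsymbol x_\tau=\boldsymbol g_\tau+\sum_{B\ni\tau}G'_B\,\phi(\xi_{\tau,B}). \tag{12}$$

However many examples are retained, $\boldsymbol z$ enters them only through the at most $r$ shifted matrices.

Let $Y$ collect all secrets, labels and tokens, and all $\boldsymbol g_\tau$ with $\tau\ne t$. Let $G'$ collect the matrices $G'_B$. By (11) and (12), $V_t$ is a function of $(Y,G')$. The vector $\boldsymbol z$ is independent of $Y$. Given $Y$, place the matrices of the blocks in $\mathcal B_t$ side by side. They form $G+\boldsymbol z\boldsymbol v^\top$, where $G$ is standard Gaussian and $\|\boldsymbol v\|^2\le rA$. After a rotation of the columns only one column depends on $\boldsymbol z$, and it equals $\|\boldsymbol v\|\boldsymbol z$ plus standard Gaussian noise. Therefore

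$$\mathcal I(\boldsymbol z;Y,G')\le\frac\kappa2\ln\Big(1+\frac{\sigma^2rA}\kappa\Big)\le\frac{\sigma^2rA}2 .$$

Given $H_t$, the memory $\Theta_t$ is independent of $(\boldsymbol z,Y,G')$. Since $V_t$ is a function both of $(Y,G')$ and of $H_t$, the chain rule and data processing give

$$\mathcal I(\boldsymbol z;\Theta_t\mid Y,G')\le\mathcal I(\boldsymbol z,Y,G';\Theta_t\mid V_t)\le\mathcal I(H_t;\Theta_t\mid V_t)=\lambda_t .$$

With $Z=(Y,G',\Theta_t)$ we conclude that

$$\mathcal I(\boldsymbol z;Z)\le\sigma^2rA/2+\lambda_t . \tag{13}$$

*Removing $\boldsymbol z$ from the current pattern.* Consider the *modified experiment* in which, in round $t$ only, the term $l_t\boldsymbol z$ of (10) is replaced by an independent copy $\boldsymbol z'$ of $\boldsymbol z$. No block containing $t$ belongs to $\mathcal B_t$, so the sum in (10) is a function of $Z$. The prediction and the true label are thus determined by $Z$, the vector $l_t\boldsymbol z+\boldsymbol g_t$ and fresh coins. In the modified experiment this vector becomes $\boldsymbol z'+\boldsymbol g_t$.

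The vector $\boldsymbol g_t$ is independent of $(\boldsymbol z,Z)$. Apply (7) conditionally on $Z$, with $X=l_t\boldsymbol z\sqrt\kappa/\sigma$ and $\rho^2=\sigma^2/(\sigma^2+\kappa)$. Up to the common factor $\sqrt{1+\sigma^2/\kappa}$, the two laws on the left of (7) are those of $l_t\boldsymbol z+\boldsymbol g_t$ and $\boldsymbol z'+\boldsymbol g_t$. Since $l_t$ is a function of $Z$ and $\mathcal N$ is symmetric, the right side has expectation $\rho^2\mathcal I(\boldsymbol z;Z)$. By Pinsker's inequality and (13), the modification changes the probability of a mistake in round $t$ by at most

$$\delta_t=\sqrt{\frac{\sigma^2}{2\kappa}\Big(\frac{\sigma^2rA}2+\lambda_t\Big)}. \tag{14}$$

*The modified experiment is computationally hard.* Let $\bar p$ be the probability of a mistake in the modified experiment, averaged over $t$. We construct a distinguisher for LPN$_\beta$.

It picks $t$ uniformly and simulates the modified experiment, together with the learner, up to the prediction in round $t$. It generates everything itself except the tokens of the $r+1$ blocks containing $t$. For each such block $B$ it draws a uniform $s'_B$. It builds each token $\xi_{\tau,B}$, $\tau\le t$, from $m$ fresh pairs of its source, turning a pair $(a,\omega)$ into $(a,\,l_\tau\omega\chi_{s'_B}(a))$. These blocks have not ended, so no deletion before round $t$ depends on their secrets. The distinguisher accepts if the learner errs.

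If the source gives noisy parity samples for $s$, these are tokens for the secrets $s\triangle s'_B$, which are uniform and independent. The simulation is then faithful, and the acceptance probability is $\bar p$. If the source gives uniform pairs, these tokens are independent of the labels. Nothing seen by the learner then depends on $l_t$, and the acceptance probability is $1/2$.

The learner is efficient, so the simulation takes time $\mathrm{poly}(\kappa)=2^{o(n^\beta)}$. Computing (10) to precision $2^{-n}$ reproduces all rounded patterns with probability $1-o(1)$. The assumption therefore gives $\bar p\ge1/2-o(1)$.

Averaging (14) over $t$ and using the concavity of the square root,

$$\frac{\mathbb E[\text{mistakes}]}T\ge\frac12-o(1)-\sqrt{\frac{\sigma^4rA}{4\kappa}}-\sqrt{\frac{\sigma^2\lambda}{2\kappa}}.$$

Since $\sigma^4rA=\kappa^{o(1)}$, this is (9).

For the last assertion, apply the result with $\nu'\in(\nu,2-1/\beta)$ and with $c$ larger than the degree of the polynomial. By (8) the supposed guarantee would give $o(T)$ expected mistakes. This contradicts (9) with $\lambda=0$. □

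**Remark 1** The threshold on the leakage is sharp up to logarithmic factors. By (9), an efficient learner with error rate at most $0.49$ has $\lambda=\Omega(\kappa/\ln^2\kappa)$. The Perceptron which ignores the requests makes at most $\kappa$ mistakes on the separable histories of Theorem 4. Its weight vector is a sum of at most $\kappa$ rounded patterns and fits in $O(\kappa\ln\kappa)$ bits. The learner of Theorem 1 has $\lambda=0$ and, for $c\ge2$, error rate $o(1)$.

**Remark 2** Approximate unlearning offers no escape. Suppose that each prediction of some learner is $(\epsilon,\delta)$-indistinguishable from that of an efficient algorithm retrained on $V_t$. The retrained algorithm has $\lambda=0$. By (9) the learner's error rate is then at least $e^{-\epsilon}(1/2-\delta-o(1))$, however much time it spends on the requests.

**Remark 3** Suppose that noisy parity needs time $2^{\Omega(n/\ln n)}$, matching the best known algorithm. The same proof with $q=\lfloor n/\ln^{3/2}n\rfloor$ and $\kappa=2^{\lceil n/\ln^{5/4}n\rceil}$ again has $A=\kappa^{o(1)}$, and now $m=\Theta(n/\ln^3n)$. It replaces $\exp(\ln^\nu\kappa)$ by $\kappa^{1/(\ln\ln\kappa)^2}$.

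**Remark 4** Some hardness assumption is unavoidable. In dimension $\kappa$, take a grid of $\exp(O(\kappa\ln\kappa))$ weight vectors fine enough to contain a separator. Weight each by $2^{-j}$, where $j$ is its number of errors on $S_t$, and predict by weighted majority (Littlestone & Warmuth, 1994). A mistake reduces the total weight by a constant factor, a deletion at most doubles it, and it never falls below 1. This gives $O(\kappa\ln\kappa+k)$ mistakes. Approximate vote counts suffice, and these are computable in polynomial time if P = NP (Stockmeyer, 1983).

## 5. Conclusions

A Perceptron which chooses what to unlearn keeps a mistake bound of Novikoff's type. When the choice is imposed, separable data acquire the computational difficulty of noisy data. A deletion costs a constant number of mistakes in principle, and order $\sqrt\kappa$ for the MPU, which no convex margin loss improves on. Under the subexponential hardness of noisy parity, every efficient learner pays at least $\exp(\ln^\nu\kappa)$ per deletion, unless it keeps nearly a whole model's worth of information about the deleted data. The threshold on this information is tight up to logarithmic factors. The cost per deletion is not, and it remains open whether the $\sqrt\kappa$ of the MPU is essentially optimal among all efficient learners.
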